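\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Unconditional Global Convergence of Mean-Field Two-layer ReLU Networks with Batch Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-layer networks with batch normalization (BN) are studied in the mean-field scaling. Ma and Ying showed that their training flow finds a global minimizer, provided that it converges and that a Sard-type condition holds. Both hypotheses are removed here for ReLU and leaky ReLU networks on finite samples. For every dataset, every smooth convex loss and Gaussian initialization of any scale, every solution of the flow drives the loss to its infimum. The same holds exactly at finite width $m$, outside an event of probability exponentially small in $m$. For the square loss, the rate is at least polynomial for all labels and exponential for all labels outside finitely many proper subspaces. Extensions to gradient descent and to smoothed ReLU activations are given. An example shows that convergence can fail when the initial lengths of the neurons are bounded.
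\end{abstract}

\section{Introduction}

Batch normalization~\cite{ioffe} makes the output of a neuron independent of the length of its weight vector. Ma and Ying~\cite{maying} described the training of an infinitely wide two-layer BN network as a Wasserstein gradient flow on a Riemannian manifold. Following Chizat and Bach~\cite{chizatbach}, they proved a conditional optimality theorem~\cite[Theorem 5]{maying}. It assumes a smooth activation, a separation property of the initial support, and density of the regular values of certain functions. Its conclusion is that \emph{if} the parameter distribution converges in $W_2$, then the limit is a global minimizer. Convergence is still a hypothesis in the recent general results of Petit, Poon and Peyr\'e~\cite{petit}. For ReLU networks without normalization, training on a finite sample can miss the global minimum at every width~\cite{boursier}.

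In this work we prove that BN networks with ReLU activation reach the infimum of the loss on every finite sample, with no hypothesis on the trajectory. Both layers are trained, without noise or regularization, and the labels may be arbitrarily large compared with the initialization.

The proof has two parts. First, we find a function of a single neuron whose variation is bounded by the energy that the neuron dissipates. It forces the residual to converge, whether or not the parameters stay bounded. Second, BN conserves the length of each neuron, and long neurons turn slowly. Under Gaussian initialization, some neurons therefore remain near every direction when the residual has settled. If the limiting residual were not optimal, these neurons would dissipate infinite energy.

Our contributions are the following.
\begin{enumerate}
\item At every width, finite or infinite, the residual converges, and the limiting loss belongs to a finite set determined by the data and the loss function (Theorem~\ref{thm:residual}).
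\item For a class of initial laws that contains all nondegenerate Gaussians, every solution of the mean-field flow drives the loss to its infimum (Theorem~\ref{thm:main}, our main result). With high probability, so does every trajectory of a sufficiently wide finite network (Theorem~\ref{thm:width}).
\item We give rates that do not depend on the width. For the square loss and almost all labels, we prove the $W_2$ convergence that earlier work assumes (Theorem~\ref{thm:rates}). We also treat gradient descent with a constant step, and smooth activations close to ReLU (Theorem~\ref{thm:gd}).
\item If all neurons have length one, as in~\cite{maying}, then global convergence can fail for ReLU on six points in the plane (Proposition~\ref{prop:fail}).
\end{enumerate}

\section{Gradient flow with batch normalization}

\subsection{Preliminaries}

Let $(x_i,y_i)_{i=1}^n$ be the data, and let $X\in\bR^{n\times d}$ have rows $x_i^T$. For centered inputs with covariance $\Sigma$, BN replaces $b^Tx$ by $\bar b^Tx$, where $\bar b=b/\|b\|_\Sigma$ and $\|b\|_\Sigma^2=b^T\Sigma b$. A neuron is a point $\theta=(a,b)$ of $\Theta=\bR\times(\bR^d\setminus\{0\})$. For a probability measure $\rho$ on $\Theta$, define the features, the outputs and the loss by
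\[
\phi(b)=\sigma(X\bar b)\in\bR^n,\qquad f(\rho)=\int a\,\phi(b)\,d\rho,\qquad L(\rho)=R(f(\rho)),
\]
where $R(z)=\frac1n\sum_i l(z_i,y_i)$. A network of width $m$ corresponds to $\rho=\frac1m\sum_k\delta_{\theta_k}$. The following assumption is in force throughout.

\begin{assumption}\label{as:model}
The matrix $\Sigma$ is positive definite. The activation is $\sigma(z)=\max(z,\alpha z)$ with $0\le\alpha<1$. The function $R$ is convex and nonnegative, and $\nabla R$ is $\beta$-Lipschitz.
\end{assumption}

The square, Huber and logistic losses qualify. We use no relation between $\Sigma$ and $X$, so the choice $\Sigma=I$ also covers weight normalization. The outputs of all networks fill the space $V=\operatorname{span}\{\phi(b):b\ne0\}$. Hence the optimal loss is $L_*=\inf_VR$, which need not be attained.

We call $q=-\nabla R(f)$ the \emph{residual}, and write $g_q(b)=q^T\phi(b)$. With time multiplied by the width, as usual in the mean-field scaling, each neuron follows
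\begin{equation}\label{eq:flow}
\dot\theta\in F(\theta,q):=\Big\{\Big(g_q(b),\ \frac{a}{\|b\|_\Sigma}(I-\Sigma\bar b\bar b^T)\sum_{i=1}^nq_i\xi_ix_i\Big):\ \xi_i\in\partial\sigma(\bar b^Tx_i)\Big\}.
\end{equation}
This is the BN dynamics of~\cite{maying}, with every value in $[\alpha,1]$ allowed for $\sigma'(0)$. It contains all Clarke subgradient trajectories. Solutions need not be unique, and our results hold for all of them.

Below, $|\cdot|$ is the Euclidean norm, and $K\ge1$ is a sufficiently large constant depending only on $X,\Sigma,\alpha$. We have $|\phi|\le K$ and $|\phi(b)-\phi(b')|\le K|b-b'|/|b|$. Every $(\dot a,\dot b)\in F(\theta,q)$ satisfies
\begin{equation}\label{eq:speed}
|\dot a|\le K|q|,\qquad |\dot b|\le K|q|\,|a|/|b|,\qquad b^T\dot b=0 .
\end{equation}
In particular, $|b|$ is conserved. When $|b|=1$, the pair $(a,\bar b)$ follows the gradient flow on the manifold $\cM=\bR\times\{\|b\|_\Sigma=1\}$ of~\cite{maying}. A neuron of length $r$ sees the metric of the second factor multiplied by $r^2$. We keep these lengths as part of the state.

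\subsection{Gradient flow on the activation faces}

The signs of $x_1^Tb,\dots,x_n^Tb$, taken in $\{-,0,+\}$, divide $\bR^d\setminus\{0\}$ into finitely many \emph{faces} $J$. A face is relatively open in the subspace $H_J$ orthogonal to the inputs of sign zero. Let $P_J$ be the orthogonal projection onto $H_J$. Let $A_J$ be the matrix whose $i$-th row is $x_i^TP_J$ if the $i$-th sign is positive, and $\alpha x_i^TP_J$ otherwise. Then $\phi(b)=A_J\bar b$ on $J$, so
\[
V_J:=\operatorname{range}A_J=\operatorname{span}\phi(J).
\]
Let $\pi_J$ be the orthogonal projection onto $V_J$. Let $\cW$ be the finite family of all sums of spaces $V_J$; it includes $\{0\}$ and $V$. For $b\in J$, set
\[
v_q(b)=\frac{|b|}{\|b\|_\Sigma}\big(A_J^Tq-g_q(b)P_J\Sigma\bar b\big).
\]
This is the gradient of $g_q$ along the face, evaluated at $b/|b|$. Both $g_q$ and $v_q$ are linear in $q$.

\begin{lemma}\label{lem:face}
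For $b\in J$ and $q\in\bR^n$,
\begin{equation}\label{eq:equiv}
K^{-1}|\pi_Jq|\le|g_q(b)|+|v_q(b)|\le K|\pi_Jq| .
\end{equation}
If a locally absolutely continuous path satisfies $\dot\theta\in F(\theta,q_t)$ almost everywhere, then for almost every $t$ and all $p\in\bR^n$,
\begin{equation}\label{eq:chain}
\dot b=\frac{a}{|b|}v_{q_t}(b),\qquad \frac{d}{dt}g_p(b)=\frac{a}{|b|^2}\,v_p(b)^Tv_{q_t}(b).
\end{equation}
\end{lemma}

\begin{proof}
We have $g_q=\bar b^TA_J^Tq$ and $A_J^Tq=\frac{\|b\|_\Sigma}{|b|}v_q+g_qP_J\Sigma\bar b$. Thus $|g_q|+|v_q|$ is comparable to $|A_J^Tq|$, uniformly in $b\in J$. The seminorms $|A_J^Tq|$ and $|\pi_Jq|$ have the same kernel, which gives~\eqref{eq:equiv}.

An absolutely continuous function has zero derivative almost everywhere on each level set. Apply this to the zero sets of $t\mapsto x_i^Tb_t$. For almost every $t$ we get $\dot b\in H_J$ and $\frac d{dt}\sigma(Xb)=A_J\dot b$, where $J$ is the face containing $b_t$. For every admissible $\xi$, the vector $z=\sum_iq_i\xi_ix_i$ satisfies $P_Jz=A_J^Tq$ and $\bar b^Tz=g_q(b)$. Applying $P_J$ to the second component of~\eqref{eq:flow} gives the formula for $\dot b$. Differentiating $g_p=p^T\sigma(Xb)/\|b\|_\Sigma$ gives $\frac d{dt}g_p=v_p^T\dot b/|b|$, which is the second formula.
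\end{proof}

\section{The continuous formulation and its long-time limit}

\subsection{The continuous formulation}

We describe the flow by the law of a random continuous path $(\theta_t)_{t\ge0}$ in $\Theta$. Let $\rho_t$ be its marginals, and put $f_t=f(\rho_t)$, $q_t=-\nabla R(f_t)$, $L(t)=R(f_t)$, and
\[
S(t)=\int|\theta|^2d\rho_t,\qquad D(t)=\int\Big(g_{q_t}(b)^2+\frac{a^2}{|b|^2}|v_{q_t}(b)|^2\Big)d\rho_t .
\]
We call this law a \emph{solution} if
\begin{enumerate}
\item[(S1)] $S$ is locally bounded, and almost every path is locally absolutely continuous with $\dot\theta_t\in F(\theta_t,q_t)$ for almost every $t$;
\item[(S2)] $L(t)+\int_s^tD\le L(s)$ whenever $0\le s\le t$.
\end{enumerate}
By Lemma~\ref{lem:face}, $D(t)=\bE|\dot\theta_t|^2$ for almost every $t$, and $\rho_t$ solves the continuity equation with velocity $(g_{q_t},av_{q_t}/|b|)$. Since $|\nabla R|^2\le2\beta R$, a solution satisfies
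\begin{equation}\label{eq:apriori}
|a_t|\le|a_0|+Bt,\qquad|\dot b_t|\le B(|a_0|+Bt)/|b_0|,\qquad B:=K\sqrt{2\beta L(0)} .
\end{equation}
By dominated convergence, $f_t$ and $q_t$ are continuous.

We use two standard facts~\cite[Chapters 1 and 2]{aubin}. First, a differential inclusion has local solutions if its right side is locally bounded, has closed graph, and has nonempty compact convex values. The second is the \emph{closure property}, a consequence of Mazur's lemma. Suppose that equi-Lipschitz paths $\zeta^j$ converge uniformly to $\zeta$ on a compact interval, and that $\dist(\dot\zeta^j(t),G(t))\to0$ for almost every $t$, with $G(t)$ closed and convex. Then $\dot\zeta(t)\in G(t)$ almost everywhere.

\begin{proposition}\label{prop:exist}
Let $w(\theta)=(1+a^2)(1+|b|^{-2})$.
\begin{enumerate}
\item[(i)] If $\int w\,d\rho_0<\infty$, then (S1) implies (S2) with equality. In particular, every finite-width trajectory of~\eqref{eq:flow} defines a solution.
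\item[(ii)] Consider solutions whose initial laws converge weakly on $\Theta$ to $\rho_0$ and have uniformly bounded second moments. A subsequence converges in law to a solution starting from $\rho_0$, and the outputs $f_t$ converge locally uniformly in $t$.
\item[(iii)] A solution exists for every $\rho_0$ with finite second moment.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) On a bounded time interval $q_t$ is bounded, so~\eqref{eq:speed} gives $|\frac d{dt}(a\phi(b))|\le K^2|q_t|w(\theta_t)\le Cw(\theta_0)$. Hence $f_t$ is locally Lipschitz and can be differentiated under the expectation. By~\eqref{eq:chain}, $\dot L=-q_t^T\dot f_t=-D$.

(ii) The initial losses are bounded, so~\eqref{eq:apriori} holds with a common $B$. By the Arzel\`a--Ascoli theorem and the conservation of $|b|$, the paths that start in a given compact subset of $\Theta$ form a relatively compact set. The laws are therefore tight. After passing to a subsequence, Skorokhod's representation gives random paths $\theta^j\to\theta$ locally uniformly, almost surely.

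The variables $\sup_{t\le T}|a_t^j\phi(b_t^j)-a_t\phi(b_t)|$ tend to zero and are bounded in $L^2$. Thus $f^j\to f$ and $q^j\to q$ locally uniformly. Since $F$ is locally bounded and has closed graph, the closure property gives (S1). Lower semicontinuity of $\int_s^t|\dot\theta|^2$ and Fatou's lemma give (S2).

(iii) At finite width, local solutions exist. By the computation in (i), they satisfy~\eqref{eq:apriori}, so they extend to all times. Approximate $\rho_0$ by empirical measures with bounded second moments and apply (ii).
\end{proof}

\subsection{Convergence of the residual}

Given $p\in\bR^n$, call a face \emph{flat} if $\pi_Jp=0$. The function $g_p$ vanishes on the flat faces. By~\eqref{eq:equiv}, every sufficiently small $\gamma>0$ satisfies
\begin{equation}\label{eq:gamma}
|g_p|+|v_p|\ge2\gamma\quad\text{on all faces that are not flat.}
\end{equation}
The next lemma contains the central estimate.

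\begin{lemma}\label{lem:psi}
Let $p$ and $\gamma$ satisfy~\eqref{eq:gamma}, and put $\delta=\gamma/(2K)$.
\begin{enumerate}
\item[(i)] If $|q-p|\le\delta$, then $|g_q-g_p|\le\gamma/2$ everywhere. Wherever $0<|g_p|\le\gamma$, we also have $|v_q|\ge\gamma/2$ and $0\le v_p^Tv_q\le2|v_q|^2$.
\item[(ii)] For $\eta>0$, define
\[
\Psi_\eta(a,b)=\big(|a|\min(|g_p(b)|,\gamma)-\eta|b|\big)_+ .
\]
Along a path of~\eqref{eq:flow}, at almost every time with $|q_t-p|\le\delta$,
\[
\Big|\frac d{dt}\Psi_\eta(\theta_t)\Big|\le\Big(2+\frac\gamma\eta\Big)|\dot\theta_t|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Applying~\eqref{eq:equiv} to $q-p$ gives $|g_q-g_p|+|v_q-v_p|\le\gamma/2$. If $0<|g_p|\le\gamma$, the face is not flat, so $|v_p|\ge\gamma$. Then $|v_q-v_p|\le|v_p|/2$, which implies $v_p^Tv_q\ge0$ and $|v_q|\ge|v_p|/2$. The claims follow.

(ii) The derivative vanishes almost everywhere on $\{t:\Psi_\eta(\theta_t)=0\}$, so assume $\Psi_\eta>0$. Recall that $|b|$ is constant.

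At almost every time with $|g_p|\ge\gamma$, the minimum has zero derivative, and $|\dot a|=|g_{q_t}|\ge\gamma/2$. Hence $|\frac d{dt}\Psi_\eta|\le\gamma|\dot a|\le2\dot a^2$.

Otherwise $0<|g_p|<\gamma$. The inequality $\Psi_\eta>0$ gives $|a|/|b|\ge\eta/\gamma$, so $|\dot b|\ge\eta/2$ by (i) and~\eqref{eq:chain}. Using (i) and~\eqref{eq:chain} again,
\[
\Big|\frac d{dt}\Psi_\eta\Big|\le\gamma|\dot a|+\frac{a^2}{|b|^2}v_p^Tv_{q_t}\le\frac{2\gamma}{\eta}|\dot a||\dot b|+2|\dot b|^2\le\Big(2+\frac\gamma\eta\Big)|\dot\theta|^2 .\qedhere
\]
\end{proof}

Let $\mu_J(t)=\int_{b\in J}|a|\,d\rho_t$ be the total output weight in the face $J$. Write $|a||v_q|=|b|\cdot|a||v_q|/|b|$. Then~\eqref{eq:equiv} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:key}
\sum_J\mu_J(t)\,|\pi_Jq_t|\le K\sqrt{S(t)D(t)},\qquad|q_t^Tf_t|\le\sqrt{S(t)D(t)} .
\end{equation}

\begin{theorem}\label{thm:residual}
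For every solution, $q_t$ converges to some $p\in\bR^n$ as $t\to\infty$. Moreover,
\[
\lim_{t\to\infty}L(t)=\inf_WR,\qquad\text{where }W=\sum_{J:\,\pi_Jp=0}V_J\in\cW .
\]
\end{theorem}

\begin{proof}
Let $L_\infty=\lim L(t)$. We first find a candidate for $p$. By Minkowski's inequality and (S2),
\begin{equation}\label{eq:growth}
\sqrt{S(t)}\le\sqrt{S(0)}+\int_0^t\sqrt D\le\sqrt{S(0)}+\sqrt{tL(0)} .
\end{equation}
Thus $\int^\infty dt/S=\infty$, whereas $\int^\infty D<\infty$. So there are times $t_k\to\infty$ with $S(t_k)D(t_k)\to0$. The residual is bounded, and we may assume $q_{t_k}\to p$. By~\eqref{eq:key},
\begin{equation}\label{eq:good}
q_{t_k}^Tf_{t_k}\to0,\qquad\mu_J(t_k)\to0\quad\text{for every face $J$ that is not flat.}
\end{equation}

Next we identify $L_\infty$. A convex function with $\beta$-Lipschitz gradient satisfies~\cite[Theorem 2.1.5]{nesterov}
\[
R(z)\ge R(z')+\nabla R(z')^T(z-z')+\tfrac1{2\beta}|\nabla R(z)-\nabla R(z')|^2 .
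\]
Taking $z'=f_{t_k}$ and letting $k\to\infty$ gives
\begin{equation}\label{eq:coco}
\tfrac1{2\beta}|\nabla R(z)+p|^2\le R(z)-L_\infty+p^Tz\qquad\text{for all }z\in\bR^n .
\end{equation}
Since $p\perp W$, it follows that $\inf_WR\ge L_\infty$. On the other hand, $\dist(f_{t_k},W)\to0$ by~\eqref{eq:good}. As $\nabla R$ is Lipschitz and $\nabla R(f_{t_k})$ is bounded, this gives $\inf_WR\le L_\infty$.

It remains to prove that $q_t\to p$. Take $\gamma,\delta$ as in Lemma~\ref{lem:psi}, and put $\Gamma=\max(1,K|p|/\gamma)$. Then $|a||g_p|\le\Gamma(\Psi_\eta+\eta|b|)$. Inequality~\eqref{eq:coco} with $z=f_t$ yields
\begin{equation}\label{eq:control}
\tfrac1{2\beta}|q_t-p|^2\le L(t)-L_\infty+\Gamma\int\Psi_\eta\,d\rho_t+\Gamma\eta\int|b|\,d\rho_0 .
\end{equation}
Suppose that $q_t\not\to p$. Then there is $\delta'\in(0,\delta]$ such that, for all large $k$, there is a first time $s_k>t_k$ with $|q_{s_k}-p|=\delta'$. Lemma~\ref{lem:psi} applies on $[t_k,s_k]$. Together with (S2), it gives
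\[
\int\Psi_\eta\,d\rho_{s_k}\le\gamma\sum_{J\text{ not flat}}\mu_J(t_k)+\Big(2+\frac\gamma\eta\Big)\big(L(t_k)-L_\infty\big).
\]
For fixed $\eta$, the right side tends to zero. Evaluating~\eqref{eq:control} at $s_k$ therefore gives $\delta'^2\le2\beta\Gamma\eta\int|b|\,d\rho_0$. This is false for small $\eta$.
\end{proof}

\subsection{Convergence to the global minimum}

We now ask that the initial law contain arbitrarily long neurons near finitely many suitable directions.

\begin{assumption}\label{as:init}
The law $\rho_0$ has finite second moment. There is a set $U$ of unit vectors such that $\phi(U)$ spans $V$ and, for each $u\in U$, some sequence $\theta^j\in\operatorname{supp}\rho_0$ satisfies $|\theta^j|\to\infty$ and $\theta^j/|\theta^j|\to(0,u)$.
\end{assumption}

No lower bound on the tails is required. The assumption holds for all datasets at once if $b$ is a nondegenerate Gaussian vector and $a$ is independent of $b$ with finite second moment. This includes $a=0$. It also holds for every law with full support and finite second moment.

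\begin{theorem}[Global convergence]\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:init}, every solution starting from $\rho_0$ satisfies
\[
\lim_{t\to\infty}L(\rho_t)=\inf_\rho L(\rho)=L_* .
\]
\end{theorem}

\begin{proof}
Let $p=\lim q_t$. By Theorem~\ref{thm:residual}, it suffices to show that $p\perp V$. Suppose not. Then $e\,g_p(u)>0$ for some $u\in U$ and $e\in\{-1,1\}$. Choose $\gamma<e\,g_p(u)$ satisfying~\eqref{eq:gamma}, and choose $T$ such that $|q_t-p|\le\gamma/(2K)$ for $t\ge T$.

First we find neurons that stay near $u$ until their output weights have sign $e$. For a neuron starting at $(a_0,b_0)$, let $T'=T+2(|a_0|+BT+1)/\gamma$. By~\eqref{eq:apriori},
\[
\sup_{t\le T'}\frac{|b_t-b_0|}{|b_0|}\le\frac{BT'(|a_0|+BT')}{|b_0|^2}\le C\,\frac{1+a_0^2}{|b_0|^2},
\]
where $C$ does not depend on the neuron. The right side tends to zero along the sequence in Assumption~\ref{as:init}. The function $g_p$ is continuous and depends only on the direction. Hence, for large $j$, every path starting in a small neighborhood of $\theta^j$ satisfies $e\,g_p(b_t)>\gamma$ on $[0,T']$. This neighborhood has positive mass. On $[T,T']$ these paths have $e\dot a\ge\gamma/2$, and so $ea_{T'}\ge1$.

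Next we show that these neurons are trapped. Consider the maximal interval starting at $T'$ on which $e\,g_p(b_t)>3\gamma/4$. On it, $e\dot a\ge\gamma/4$, and hence $ea\ge1$. By~\eqref{eq:chain} and Lemma~\ref{lem:psi}(i), $\frac d{dt}e\,g_p(b_t)\ge0$ at almost every time of this interval with $e\,g_p(b_t)\le\gamma$. Thus $\min(e\,g_p(b_t),\gamma)$ is nondecreasing, so it stays equal to $\gamma$. The interval is therefore $[T',\infty)$, and $|\dot a|\ge\gamma/2$ throughout.

A set of paths of positive probability then has $\int_0^\infty|\dot\theta|^2=\infty$. This contradicts $\int_0^\infty D\le L(0)$.
\end{proof}

\subsection{Finite width and rates of convergence}

Write $\cE(t)=L(t)-L_*$. Since $\cW$ is finite, we can fix $\Delta\in(0,1]$ such that no value $\inf_WR$, $W\in\cW$, lies in $(L_*,L_*+\Delta)$. This gap turns approximate optimality into exact optimality.

\begin{theorem}\label{thm:width}
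Let the initial neurons be sampled independently from a law $\rho_0$ satisfying Assumption~\ref{as:init}. Almost surely, for all sufficiently large $m$, every trajectory of the network of width $m$ satisfies $L(t)\to L_*$. If $\int e^{\kappa|\theta|^2}d\rho_0<\infty$ for some $\kappa>0$, this holds at width $m$ with probability at least $1-Ce^{-cm}$, where $C,c>0$ do not depend on $m$.
\end{theorem}

\begin{proof}
Fix $S_0>\int|\theta|^2d\rho_0$. We claim that for each $\eps>0$ there are a time $T$ and a weak neighborhood $\cU$ of $\rho_0$ such that
\begin{equation}\label{eq:uniform}
\cE(T)\le\eps\quad\text{for every solution with initial law in $\cU$ and }S(0)\le S_0 .
\end{equation}
Otherwise there are solutions with $S^j(0)\le S_0$, initial laws tending to $\rho_0$, and $\cE^j(j)>\eps$. By monotonicity of the loss and Proposition~\ref{prop:exist}(ii), some solution from $\rho_0$ has $\cE(t)\ge\eps$ for all $t$. This contradicts Theorem~\ref{thm:main}.

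Take $\eps=\Delta/2$. By Theorem~\ref{thm:residual}, every solution in~\eqref{eq:uniform} has limiting loss $L_*$. By the strong law of large numbers, the empirical initial laws eventually meet both conditions in~\eqref{eq:uniform}. We may take $\cU$ to be defined by finitely many bounded continuous test functions. Hoeffding's inequality for these functions and Chernoff's bound for $|\theta|^2$ then give the probability estimate.
\end{proof}

\begin{theorem}\label{thm:rates}
Let $\rho_0$ satisfy Assumption~\ref{as:init}. The following bounds hold for every solution from $\rho_0$. They also hold for wide finite networks in the sense of Theorem~\ref{thm:width}. The constants $C,c>0$ depend neither on the solution nor on the width.
\begin{enumerate}
\item[(a)] If $R(z)\to\infty$ as $|z|\to\infty$, then $\cE(t)\le C(1+t)^{-c}$.
\item[(b)] Suppose that $R$ is strongly convex and that its minimizer $f_*$ over $V$ lies in no $W\in\cW$ other than $V$. Then $\rho_t$ converges to a global minimizer $\rho_\infty$, and
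\[
\cE(t)+W_2(\rho_t,\rho_\infty)\le Ce^{-ct}.
\]
\end{enumerate}
\end{theorem}

For the square loss, $f_*$ is the orthogonal projection of $y$ onto $V$. So (a) covers all labels, and (b) covers all labels outside a finite union of proper subspaces of $\bR^n$.

\begin{proof}
For a threshold $\mu_0>0$, let $W(t)$ be the sum of the spaces $V_J$ with $\mu_J(t)\ge\mu_0$. Write $\pi_W$ for the orthogonal projection onto $W$. For each of the finitely many collections of faces, $\sum_J|\pi_Jq|$ is comparable to the norm of the projection of $q$ onto $\sum_JV_J$. Hence~\eqref{eq:key} and the definition of $W(t)$ give
\[
|\pi_{W(t)}q_t|\le\frac{C}{\mu_0}\sqrt{SD},\qquad\dist(f_t,W(t))\le C\mu_0 .
\]
Take $\mu_0$ and $\eps\le\Delta/2$ small, and consider the solutions in~\eqref{eq:uniform} at times $t\ge T$.

In case (a), the second bound gives $\inf_{W(t)}R<L_*+\Delta$, so this infimum is $L_*$. Fix a minimizer $z_W$ of $R$ on each $W\in\cW$. Convexity and~\eqref{eq:key} give $\cE\le q_t^T(z_{W(t)}-f_t)\le C\sqrt{SD}$.

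In case (b), strong convexity gives $\dist(f_*,W(t))\le C(\sqrt\eps+\mu_0)$, which forces $W(t)=V$. It also gives $\cE\le C|\pi_Vq_t|^2$, and so $\cE\le CSD$.

In both cases $\cE^{\nu}\le\Lambda\sqrt{SD}$ for a constant $\Lambda$, with $\nu=1$ in (a) and $\nu=1/2$ in (b). If $\cE$ reaches zero, the flow is stationary afterwards. Until then, (S2) and $\dot S=2q_t^Tf_t$ give, almost everywhere,
\[
\frac d{dt}\log S\le\frac{2D}{\sqrt{SD}}\le-2\Lambda\frac{\dot\cE}{\cE^\nu}.
\]
Since $\cE$ is nonincreasing, integration gives $\log(S(t)/S(T))\le2\Lambda\int_{\cE(t)}^{1}x^{-\nu}dx$. Moreover, $S(T)$ is uniformly bounded by~\eqref{eq:growth}.

In case (a) we obtain $S\le C\cE^{-2\Lambda}$. Therefore $\dot\cE\le-D\le-c\,\cE^{2+2\Lambda}$, which gives the polynomial rate.

In case (b), $S$ is bounded, so $\dot\cE\le-c\,\cE$. For $t'>t$,
\[
\big(\bE|\theta_{t'}-\theta_t|^2\big)^{1/2}\le\sum_{j\ge0}\int_{t+j}^{t+j+1}\sqrt D\le\sum_{j\ge0}\sqrt{\cE(t+j)}\le Ce^{-ct/2}.
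\]
Thus $\theta_t$ converges in $L^2$ at an exponential rate. The limit lies in $\Theta$ because $|b|$ is conserved, and its law $\rho_\infty$ satisfies $f(\rho_\infty)=\lim f_t=f_*$.
\end{proof}

\subsection{Gradient descent and smooth activations}

Let $\tilde\sigma$ be convex with $\sup|\tilde\sigma-\sigma|\le1$. Its slopes lie in $[\alpha,1]$. Define $\tilde\phi,\tilde g,\tilde F$ by replacing $\sigma$ with $\tilde\sigma$. The bounds on $\phi$ and the bounds~\eqref{eq:speed} hold uniformly in $\tilde\sigma$. In this subsection $k$ counts iterations. Gradient descent with step $h$ updates each neuron by
\begin{equation}\label{eq:gd}
\theta_{k+1}\in\theta_k+h\tilde F(\theta_k,q_k).
\end{equation}
A step that crosses a kink may work against the descent. The next lemma shows that this effect is small on average over a block of steps.

\begin{lemma}\label{lem:block}
For each compact $\cK\subset\Theta$ and each $\kappa>0$, there are $N\ge1$ and $\eta\in(0,1]$, independent of $\tilde\sigma$, with the following property. If a sequence~\eqref{eq:gd} has $\theta_0\in\cK$, and a vector $q$ satisfies $h|q|\le\eta$ and $|q_k-q|\le\eta|q|$ for all $k<N$, then
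\[
q^T\big(a_N\tilde\phi(b_N)-a_0\tilde\phi(b_0)\big)\ge Nh\big(\tilde g_q(b_0)^2-\kappa|q|^2\big).
\]
\end{lemma}

\begin{proof}
The case $q=0$ is trivial, and by rescaling $h$ we may assume $|q|=1$. If the lemma is false, choose a counterexample for each $N$ with $\eta=N^{-2}$. Then $\ell:=Nh\to0$ as $N\to\infty$. Along a subsequence, $\theta_0$ and $q$ converge.

Put $z_k=X\bar b_k$, and let $Z$ be the Jacobian of $b\mapsto X\bar b$ at $b_0$. Since $\theta_k-\theta_0=O(\ell)$, we have, uniformly in $k<N$,
\[
z_{k+1}-z_k=h\big(a_0ZZ^T(q\odot\xi_k)+o(1)\big),\qquad\xi_{k,i}\in\partial\tilde\sigma(z_{k,i}),
\]
where $\odot$ is the entrywise product. Let $\zeta$ be the piecewise linear path on $[0,1]$ with $\zeta(k/N)=(z_k-z_0)/\ell$, and let
\[
s_i(x)=\big(\tilde\sigma(z_{0,i}+\ell x)-\tilde\sigma(z_{0,i})\big)/\ell .
\]
The paths $\zeta$ are equi-Lipschitz. The functions $s_i$ are convex, $1$-Lipschitz and zero at the origin. Along a further subsequence, all of them converge locally uniformly. Limits of subgradients are subgradients of the limit. By the closure property, the limiting objects therefore satisfy $\dot\zeta=a_0ZZ^T(q\odot\xi)$ with $\xi_i\in\partial s_i(\zeta_i)$.

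The subgradient inequality, applied to time increments of both signs, gives $\frac d{dt}s_i(\zeta_i)=\xi_i\dot\zeta_i$ almost everywhere. Hence
\[
\frac d{dt}\,a_0\sum_iq_is_i(\zeta_i)=a_0^2|Z^T(q\odot\xi)|^2\ge0 .
\]
Along the subsequence this means $a_0q^T(\tilde\phi(b_N)-\tilde\phi(b_0))\ge-o(\ell)$. We also have $(a_N-a_0)\tilde g_q(b_N)=\ell\,\tilde g_q(b_0)^2+o(\ell)$. Adding the two relations contradicts the choice of the counterexamples.
\end{proof}

\begin{theorem}\label{thm:gd}
Let $d\ge3$, and sample the initial neurons independently from a nondegenerate Gaussian law $\rho_0$ on $\bR^{1+d}$. Assume $V=\bR^n$ and the hypothesis of Theorem~\ref{thm:rates}(b). Then there are $\eps_0,C,c>0$ such that, almost surely for all large $m$, the following holds. For every $h\in(0,\eps_0]$ and every convex $\tilde\sigma$ with $\sup|\tilde\sigma-\sigma|\le\eps_0$, the outputs $f_k$ of gradient descent satisfy
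\[
\cE_k:=R(f_k)-L_*\le Ce^{-chk}\qquad\text{for all }k\ge0 .
\]
\end{theorem}

The condition $V=\bR^n$ holds if the inputs are nonzero and pairwise nonparallel, because the functions $b\mapsto\sigma(x_i^Tb)$ then have their kinks on distinct hyperplanes. The theorem covers the softplus $s\log(1+e^{z/s})$ for small $s>0$. For such smooth activations, letting $h\to0$ gives the same bound for the finite-width gradient flow.

\begin{proof}
By strong convexity, $\cE_k$ is comparable to $|q_k|^2$, and likewise for the flow. Theorem~\ref{thm:rates} therefore gives a constant $Q$ with $\int_0^\infty|q_t|\,dt\le Q$ for every solution from $\rho_0$. Since $d\ge3$, we can fix a finite $M>\int(w^{5/4}+|\theta|^2)\,d\rho_0$. By the law of large numbers, it suffices to treat empirical initial laws $\hat\rho$ that satisfy $\int(w^{5/4}+|\theta|^2)\,d\hat\rho\le M$ and lie in a small weak neighborhood $\cU$ of $\rho_0$. We shrink $\cU$ and $\eps_0$ finitely many times below.

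Put $\tau_k=\sum_{j<k}h|q_j|$. As long as $\tau_k\le Q+3$, the bounds~\eqref{eq:speed} give
\[
|a_k-a_0|\le C,\qquad|b_k|\ge|b_0|,\qquad|b_k-b_0|\le C(1+|a_0|)/|b_0| .
\]
Hence $|q_k|\le C$, and the next step changes $a\tilde\phi(b)$ by at most $C_1h|q_k|w(\theta_0)$. It follows that
\begin{equation}\label{eq:step}
|f_{k+1}-f_k|+|q_{k+1}-q_k|\le Ch|q_k| .
\end{equation}

First we prove descent over blocks. Choose unit vectors $u_1,\dots,u_n$ whose features $\phi(u_i)$ form a basis. Let $O_i$ be the open unit ball around $(0,ru_i)$. By taking $r$ large and $\eps_0$ small, we can keep $\tilde\phi(b_k)$ as close to $\phi(u_i)$ as we wish, for all neurons starting in $O_i$ and all $k$ with $\tau_k\le Q+3$. We may assume $\hat\rho(O_i)\ge\rho_0(O_i)/2$. Thus there is $\lambda>0$ such that, for these $k$,
\[
\int_{\bigcup_iO_i}\tilde g_q(b_k)^2\,d\hat\rho(\theta_0)\ge\lambda|q|^2\qquad\text{for all }q\in\bR^n.
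\]
Choose an open set $O\supset\bigcup_iO_i$, relatively compact in $\Theta$, with $\rho_0(O^c)$ very small. For small $\cU$, H\"older's inequality gives $2C_1\int_{O^c}w\,d\hat\rho\le\lambda/4$. While $\tau_k\le Q+3$, the neurons starting in $O$ stay in a fixed compact set $\cK\subset\Theta$. Take $N,\eta$ from Lemma~\ref{lem:block} for this set and $\kappa=\lambda/4$.

Suppose $\tau_k\le Q+2$. If $\eps_0$ is small, the bound on $|q_j|$ and~\eqref{eq:step} give $\tau_{k+N}\le Q+3$, $h|q_k|\le\eta$, and $|q_j-q_k|\le\eta|q_k|$ for $k\le j\le k+N$. Apply Lemma~\ref{lem:block} to the neurons that started in $O$, and the one-step bound to the others. This gives $q_k^T(f_{k+N}-f_k)\ge\frac\lambda2Nh|q_k|^2$. Consequently, for small $\eps_0$,
\[
\cE_{k+N}\le\cE_k-\tfrac\lambda2Nh|q_k|^2+C(Nh)^2|q_k|^2\le(1-cNh)\,\cE_k .
\]
The block increases $\tau$ by at most $CNh\sqrt{\cE_k}$. Now suppose that at some iteration $k_0$,
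\begin{equation}\label{eq:entry}
\tau_{k_0}\le Q+1,\qquad\cE_{k_0}\le\eps .
\end{equation}
Summing the geometric series bounds the increase of $\tau$ over successive blocks by $C\sqrt\eps$. Fix $\eps$ with $C\sqrt\eps\le1$. By induction, $\tau_k\le Q+2$ for all $k$, and $\cE_k\le Ce^{-ch(k-k_0)}$ for $k\ge k_0$.

It remains to verify~\eqref{eq:entry}. Choose $T$ such that $\cE(T)\le\eps/2$ for every solution from $\rho_0$, and put $k_0=\lceil T/h\rceil$. If no choice of $\eps_0$ and $\cU$ ensures~\eqref{eq:entry}, it fails along a sequence with $h\to0$, $\tilde\sigma\to\sigma$ uniformly, and $\hat\rho\to\rho_0$ weakly. We have $|q_k|\le C(1+\int|a_k|\,d\hat\rho)$. By~\eqref{eq:speed} and Gronwall's inequality, $q_k$ is uniformly bounded when $kh$ is bounded. Also, $|b|$ never decreases.

The tightness and closure arguments of Proposition~\ref{prop:exist}(ii) thus apply to the piecewise linear interpolations of the iterates, since limits of subgradients of $\tilde\sigma$ are subgradients of $\sigma$. A subsequence converges to a law satisfying (S1), with locally uniform convergence of the outputs. By Proposition~\ref{prop:exist}(i), this law is a solution from $\rho_0$. Along the subsequence, $\limsup\tau_{k_0}\le Q$ and $\limsup\cE_{k_0}\le\eps/2$, a contradiction.

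Finally, $\cE_k$ is uniformly bounded for $k\le k_0$, and $hk_0\le T+1$. The stated bound follows.
\end{proof}

\section{Discussion}

\subsection{The role of the neuron lengths}

The lengths $|b|$ do not affect the function that a BN network represents, and the convergence analysis of~\cite{maying} sets them to one. For ReLU, this choice can change the limiting loss.

Take $d=2$, $\alpha=0$, $l(z,y)=\frac12(z-y)^2$ and $\kappa=\sqrt{3/2}$. Give the inputs $\pm(1,0)$ the label $4Y$, and give the inputs $\pm(1,\kappa)$ and $\pm(1,-\kappa)$ the label $Y$. These six inputs are centered, and $\Sigma=I$. The function $x\mapsto Y(4|x^{(1)}|-3|x^{(2)}|/\kappa)$ fits all labels, so $L_*=0$.

\begin{proposition}\label{prop:fail}
Fix $r\ge1$. Suppose that $\rho_0$-almost surely $0\le a\le r$, $1/r\le|b|\le r$ and $b^{(1)}\ne0$. If $Y$ is sufficiently large in terms of $r$, then every solution satisfies $L(t)\ge Y^2$ for all $t$.
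\end{proposition}

\begin{proof}
Write $b=\pm|b|(\cos\omega,\sin\omega)$ with $|\omega|<\pi/2$. The residual is $q=(y-f)/6$, and
\[
g_{y/6}(b)=\tfrac Y6G(\omega),\qquad G(\omega)=4\cos\omega+2\max(\cos\omega,\kappa|\sin\omega|).
\]
The function $G$ is even and takes values in $[2,6]$. On $(0,\pi/2)$, both of its one-sided derivatives are at most $-\sin\omega$. Indeed, $G'=-6\sin\omega$ below $\omega_0=\arctan(1/\kappa)$. Above $\omega_0$ we have $G'=-4\sin\omega+2\kappa\cos\omega$ and $2\kappa\cos\omega\le3\sin\omega$. At $\omega_0$, the choices of $\xi$ in~\eqref{eq:flow} give values between the one-sided derivatives.

Hence there is an absolute constant $c_1>0$ such that, as long as $|f_t|\le c_1Y$,
\[
\frac Y4\le\dot a\le2Y,\qquad\text{and}\qquad\frac d{dt}|\omega|\le-\frac{aY}{24r^2}\quad\text{when }\frac\pi6\le|\omega|<\frac\pi2 .
\]
Let $t_1=20r/Y$. Up to time $t_1$ these bounds give $a\le41r$, so the condition $|f_t|\le c_1Y$ persists if $Y$ is large. Since $a_t\ge Yt/4$, at time $t_1$ almost every neuron has $|\omega|\le\pi/6$ and $a\ge|b|$.

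Note that $\pi/6<\omega_0<\pi/4$. As long as all angles satisfy $|\omega|<\omega_0$, each neuron is active on exactly the three inputs on its own side of the vertical axis. The two sides then evolve independently, by equations related through $x\mapsto-x$. On the right side, put
\[
z=\sum_{x_i^{(1)}>0}q_ix_i=(Y,0)-\frac12\int_{b^{(1)}>0}a\bar b\,d\rho_t=|z|(\cos\psi,\sin\psi).
\]
For large $Y$ we have $z\ne0$ and $|\psi|\le\pi/6$ at time $t_1$. The vector $z$ solves a homogeneous linear equation with locally bounded coefficients, so it stays nonzero. Direct computation gives
\[
\dot a=|z|\cos(\psi-\omega),\qquad\dot\omega=\frac{a|z|}{|b|^2}\sin(\psi-\omega),\qquad\dot\psi=\frac14\int_{b^{(1)}>0}\Big(\frac{a^2}{|b|^2}-1\Big)\sin\big(2(\omega-\psi)\big)\,d\rho_t .
\]
While $\max(|\psi|,\operatorname{ess\,sup}|\omega|)<\omega_0$, we have $|\omega-\psi|<\pi/2$. So $a$ increases, and $a\ge|b|$ persists. The angular equations then read $\dot\omega=k_1(\psi-\omega)$ and $\dot\psi=\int k_2(\omega-\psi)\,d\rho_t$, with nonnegative coefficients that are bounded on bounded time intervals. Such an averaging system does not increase the supremum norm. By continuity, on both sides all angles remain in $[-\pi/6,\pi/6]$ for $t\ge t_1$.

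The network is thus linear on each triple of inputs. Its output at the middle point is the mean of the other two outputs, whereas the labels are $Y,4Y,Y$. The sum of squared errors on each triple is therefore at least $6Y^2$. This gives $L(t)\ge Y^2$ for $t\ge t_1$, and hence for all $t$.
\end{proof}

The proposition applies to the uniform law on $[0,1]\times\mathbb S^1$, which satisfies the separation condition of~\cite{maying}. It also applies almost surely to every finite sample from this law. There is no conflict with~\cite{maying}, where the activation is differentiable. Replacing the uniform $b$ by a standard Gaussian $b$ leaves the initial law on $\cM$ unchanged, yet Theorem~\ref{thm:main} then gives $L(t)\to0$. Ma and Ying suggested that unequal lengths help training by supplying a range of learning rates~\cite[Section 4.2]{maying}. The two results together prove a benefit of this kind.

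\subsection{Scope of the results}

Our hypotheses do not contain those of~\cite{maying}, whose conditional theorem allows general smooth activations and infinite data. We use piecewise linearity and finiteness of the sample in~\eqref{eq:equiv} and~\eqref{eq:gamma}, and we reach smooth activations only near ReLU or leaky ReLU. The required width and the constants come from compactness and are not explicit. Outside the setting of Theorem~\ref{thm:rates}(b), we prove convergence of the loss and the residual, but not of the parameters. As in~\cite{maying}, BN uses the statistics of the whole data distribution and has no trainable scale or shift.

\section{Related work}

Mean-field descriptions of two-layer networks go back to~\cite{mei,chizatbach}, among others. Chizat and Bach~\cite{chizatbach} excluded suboptimal limits by finding a set of neurons that would have to grow forever. Wojtowytsch~\cite{wojtowytsch} adapted this idea to ReLU networks with regular data distributions, and reduced risk minimization to convergence of the velocity potential under a Sard-type condition. Petit, Poon and Peyr\'e~\cite{petit} extended the conditional theory to vector output weights and attention layers. The trapping step in Theorem~\ref{thm:main} is a version of this escape argument. The new steps are the proof that the residual converges, and the use of long neurons in place of a topological property of the support, which a discontinuous flow need not preserve.

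Known guarantees that do not assume convergence use other structure. Examples are linearly independent inputs with fixed output weights~\cite{chen}, weakly correlated inputs~\cite{dana}, and initialization near the target~\cite{colombo}. For weight-normalized ReLU networks, Dukler, Gu and Mont\'ufar~\cite{dukler} proved linear convergence in the kernel scaling, where every neuron stays near its initial position. The Gram matrix bound in the proof of Theorem~\ref{thm:gd} applies that type of reasoning to the long neurons only. Boursier and Flammarion~\cite{boursier} showed that early alignment can confine an unnormalized ReLU network to a linear fit. Proposition~\ref{prop:fail} adapts their mechanism to BN.

The link between the length of a normalized weight and its effective learning rate is studied in~\cite{arora}. Ergen et al.~\cite{ergen} used the hyperplane arrangement of the data to write regularized BN training as a convex program. The chain rule in Lemma~\ref{lem:face} is an elementary case of the stratified chain rules of~\cite{davis,bolte}.

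\section{Conclusion}

On any finite sample, a sufficiently wide two-layer ReLU network with batch normalization and Gaussian initialization minimizes any smooth convex loss under gradient flow, with high probability. The residual converges for every initialization, and the long neurons of a Gaussian initialization make its limit optimal. Explicit width bounds, convergence of the parameters for all labels, and vector outputs remain to be studied.

\end{document}
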